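\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\widetilde b}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Discontinuous feedback policies]{Weak uniqueness and discretization error for discontinuous feedback policies with controlled diffusion}
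\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare a stationary feedback policy executed with time step $h$ to the same policy executed in continuous time, when the control enters the diffusion matrix and the policy may be discontinuous. The model has bounded Lipschitz data and is uniformly elliptic. For general Borel policies in dimension at least three, the continuous-time value need not even be well defined. We prove that if the policy has bounded variation along rays, on average over directions, then the closed-loop equation has a unique weak solution and the discretization error is $O(h^\kappa)$. The exponent $\kappa>0$ depends only on the state dimension and the ellipticity, and examples show that the dependence on ellipticity is necessary. For a fixed neural network architecture with standard activations, including greedy action selection, the estimate is uniform over all weights. The uniqueness result extends the Bass--Pardoux theorem from piecewise constant coefficients on polyhedra to piecewise Lipschitz coefficients with finitely many $C^{1,\alpha}$ interfaces in arbitrary position, and to coefficients definable in an o-minimal structure.
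\end{abstract}

\maketitle

\textit{Key words:} reinforcement learning, discontinuous feedback, martingale problem, quantitative stratification, convergence rate.

\medskip

\textit{AMS subject classifications:} 35J15, 60H10, 60J60, 65C30, 93E20.

\tableofcontents

\section{Introduction}

This paper is about the value of a feedback policy in a discounted stochastic control problem. A reinforcement learning (RL) agent observes the state every $h$ units of time, draws an action from its policy $\pi$, and holds it until the next observation. We write $V_h[\pi]$ for the resulting value. Continuous-time RL \cite{WZZ} works instead with the value $V[\pi]$ of a stochastic differential equation (SDE) whose coefficients are averaged against $\pi$. To pass from one description to the other one needs a bound on $V[\pi]-V_h[\pi]$. Since the policy is the output of training, this bound should be uniform over the class in which the algorithm searches.

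Pham, Zhang and Zhu \cite[Theorem 4.1]{PZZ} obtained such a bound, of order $h|\ln h|$, for policies with bounded densities. Their constant involves no derivative of the policy, and their estimates for optimal policies are derived from this result. They assume that the diffusion coefficient is uncontrolled. In their appendix they note that controlling it leads to discontinuous optimal feedback, and, after a deterministic example, they ask whether values can be unstable under sampling.

When the diffusion is controlled, a discontinuity of the policy becomes a discontinuity of the leading coefficient of the generator. This creates a difficulty that comes before any error estimate. By the examples of Nadirashvili \cite{Nad} and Safonov \cite{Saf99}, a uniformly elliptic SDE with Borel coefficients in dimension $d\geq3$ can have several weak solutions, so $V[\pi]$ may be undefined. Yet discontinuous policies are the usual output of value-based RL. The greedy policy of a neural $Q$-function jumps across curved hypersurfaces, which meet along edges and cusps. To our knowledge it was not known whether such a policy has a continuous-time value.

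\medskip

\noindent{\bf Contributions.}
We measure a policy by its \emph{radial variation} $[\pi]$ (Definition \ref{D.var}). This is essentially the variation of $\pi$ along the rays from a point, averaged over directions and maximized over the point. It does not distinguish a steep transition from a jump. The main result is the following; see Theorems \ref{T.unique} and \ref{T.error}.

\begin{theorem}\label{T.main}
Let $d\geq1$. Suppose that the drift, the diffusion matrix and the reward are bounded and Lipschitz in the state and the action, and that the diffusion matrix is uniformly elliptic with constant $\Lambda$. Let $\pi$ be a stationary policy with $[\pi]\leq K$. If the reward includes an entropy term, suppose that its size and its radial variation are also at most $K$. Then the closed-loop SDE has a unique weak solution from each point, and
\[
\|V[\pi]-V_h[\pi]\|_\infty\leq Ch^{\kappa}\qquad\text{for all }h\in(0,1).
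\]
Here $\kappa>0$ depends only on $d$ and $\Lambda$, and $C$ depends on $\pi$ only through $K$.
\end{theorem}

The radial variation of a network policy is bounded in terms of the architecture alone. Hence the estimate holds with one constant for all weights, however large (Corollary \ref{C.net}). Two features of the theorem cannot be removed (Appendix \ref{S.app}). Without a bound on $[\pi]$ the error can be of order one, even for smooth policies with bounded densities in $d=1$. Thus \cite[Theorem 4.1]{PZZ} does not extend to controlled diffusion. Moreover, in $d=2$ any exponent for which the theorem holds satisfies $\kappa\leq8/\Lambda$ when $\Lambda>4$.

The second contribution concerns diffusions as such. Every uniformly elliptic matrix field of finite radial variation has a well-posed martingale problem. This covers piecewise Lipschitz coefficients that jump across the boundaries of finitely many bounded $C^{1,\alpha}$ domains or convex sets, with no transversality condition. It also covers all semialgebraic coefficients.

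Both results come from one estimate. Let $v^\eps$ be the value for coefficients mollified at scale $\eps$. We show that for some $p>1$ and every $\delta>0$,
\begin{equation}\label{e.intro}
\E\int_0^\infty e^{-\beta t}|\nabla^2v^\eps(Y_t)|^p\,dt\leq C_\delta\,\eps^{-\delta},
\end{equation}
where $Y$ is any weak solution of the unmollified SDE, or the sampled process with $h\leq\eps^2$. Near an edge, the Hessian and the occupation density of $Y$ can both blow up. The point is that they are linked: the longer the process stays near an edge, the flatter all solutions are there. Section \ref{S.inv} proves this with a gain in the exponent that depends only on $d$ and $\Lambda$. Bounded radial variation then allows us to use this fact at all but boundedly many scales.

We do not determine the best $\kappa$. The dependence of $C$ on $K$ comes from compactness and is not explicit.

\medskip

\noindent{\bf Related works.}
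The sampling of randomized policies is studied in \cite{STZ,BT,JOZ}. Jia, Ouyang and Zhang \cite{JOZ} allow controlled diffusion and prove first-order weak convergence when the averaged coefficients are sufficiently smooth. The rates for piecewise constant controls in \cite{Kr99,JPR}, see also \cite{JM}, compare optimal values and do not apply to a given feedback. For the Euler scheme with discontinuous coefficients, Yan \cite{Yan} proves weak convergence with uniqueness in law as a hypothesis. A pathwise comparison is too weak for our purpose, since one jump in a scalar diffusion coefficient already forces a logarithmic strong error \cite{log}.

Weak uniqueness is classical for continuous coefficients, and for Borel coefficients when $d\leq2$ \cite{SV}. The closest earlier result is that of Bass and Pardoux \cite{BP}, for coefficients that are constant on finitely many polyhedra. Other results allow discontinuities on certain countable sets \cite{CEF,Kr92}, on sets of small Hausdorff dimension \cite{Saf94}, or on a hyperplane \cite{Gao}. Particular configurations involving a cone or a line are treated in \cite{Kr04}, and coefficients measurable in one variable and VMO in the others in \cite{KK}. Our class contains that of \cite{BP}, but not all of the others.

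We borrow several ideas. The treatment of an isolated point in Lemma \ref{L.cone} follows \cite{BP,CEF,Kr92}. The organization of scales in Lemma \ref{L.strat} is the quantitative stratification of Cheeger and Naber \cite{CN}, with radial variation in place of a monotone density. For indicator functions, bounded radial variation is essentially the solid angle condition from the theory of double layer potentials \cite{Kral}. The use of o-minimality for neural networks goes back to \cite{MS}.

\medskip

\noindent{\bf Outline.}
Section 2 describes the model and the class of policies. Section 3 treats coefficients that are invariant along a subspace, and Section 4 treats homogeneous coefficients. In Section 5 we prove \eqref{e.intro} and the main theorems. Appendix A contains the two examples.

\section{Preliminaries}

\subsection{Relaxed controls and discretely sampled processes}
Let $U\subset\R^N$ be a compact action space, possibly finite, and let $\beta>0$. The drift $b$, the diffusion matrix $\Sigma$ and the reward $r$ are functions on $\R^d\times U$, and $\sigma=\Sigma^{1/2}$. A policy is a Borel map $\pi$ from $\R^d$ to the probability measures on $U$, equipped with the Wasserstein distance $W_1$. Dirac masses are allowed.

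For a temperature $\lambda>0$, let $\cE(x)$ be $\lambda$ times the entropy of $\pi(x)$ with respect to a fixed reference measure. For $\lambda=0$ put $\cE=0$. Define
\[
a(x)=\frac12\int_U\Sigma(x,u)\,\pi(x,du),\quad \tb(x)=\int_Ub(x,u)\,\pi(x,du),\quad f(x)=\int_Ur(x,u)\,\pi(x,du)+\cE(x),
\]
and $\cL=a:\nabla^2+\tb\cdot\nabla$. The continuous-time state and value are
\begin{equation}\label{e.X}
dX_t=\tb(X_t)\,dt+\sqrt{2a(X_t)}\,dB_t,\qquad V[\pi](x)=\E\Big[\int_0^\infty e^{-\beta t}f(X_t)\,dt\,\Big|\,X_0=x\Big].
\end{equation}
Until uniqueness is proved, this value might depend on the choice of weak solution.

For the sampled process, let $t_i=ih$. At time $t_i$ an action $\nu_i\sim\pi(Y_{t_i})$ is drawn using fresh randomness, and
\begin{equation}\label{e.Y}
dY_t=b(Y_t,\nu_i)\,dt+\sigma(Y_t,\nu_i)\,dB_t,\qquad t\in[t_i,t_{i+1}].
\end{equation}
As in \cite{PZZ}, its value from $Y_0=x$ is
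\[
V_h[\pi](x)=\E\sum_{i\geq0}he^{-\beta t_i}\big(r(Y_{t_i},\nu_i)+\cE(Y_{t_i})\big)=\E\sum_{i\geq0}he^{-\beta t_i}f(Y_{t_i}).
\]

\subsection{Policies of bounded radial variation}
For a map $g$ on $\R^d$ we write $g_{x,\rho}(y)=g(x+\rho y)$. For vector-valued $g$, $g^\eps$ is its convolution with a standard mollifier supported in the ball $B_\eps$.

\begin{definition}\label{D.var}
The radial variation of a bounded Borel map $g$ from $\R^d$ to a separable metric space is
\[
[g]=\sup_{x\in\R^d}\ \sup_{1\geq\rho_0>\dots>\rho_n>0}\ \sum_{i=0}^{n-1}\int_{B_1}\dist\big(g_{x,\rho_i}(y),g_{x,\rho_{i+1}}(y)\big)\,dy.
\]
\end{definition}

Thus $[g]$ bounds the length of the curve $\rho\mapsto g_{x,\rho}$ in $L^1(B_1)$. We make the following assumptions.
\begin{enumerate}
\item[(H1)] The functions $b,\Sigma,r$ are bounded by $M\geq1$ and $M$-Lipschitz on $\R^d\times U$, and $\Lambda^{-1}I\leq\frac12\Sigma\leq\Lambda I$.
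\smallskip
\item[(H2)] The quantities $[\pi]$, $[\cE]$ and $\|\cE\|_\infty$ are at most $K$.
\end{enumerate}
We have $|a(x)-a(x')|\leq CM(|x-x'|+W_1(\pi(x),\pi(x')))$, and likewise for $\tb$ and $f-\cE$. After enlarging $M$ and $K$, we may therefore assume
\begin{equation}\label{e.data}
\Lambda^{-1}I\leq a\leq\Lambda I,\qquad|\tb|,\,|f|\leq M,\qquad[a],\,[\tb],\,[f]\leq K.
\end{equation}
Conversely, any triple satisfying \eqref{e.data} comes from a model satisfying (H1)(H2): let the action at $x$ be $(a(x),\tb(x),f(x))$ itself. In that case \eqref{e.Y} is the Euler--Maruyama scheme.

A constant is called \emph{universal} if it depends only on $d$ and $\Lambda$.

\begin{proposition}[Examples]\label{P.ex}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\varphi:\R^m\times\R^d\times\R^l\to U$ be definable in an o-minimal expansion of the real field, and let $\xi$ be any random vector in $\R^l$. If $\pi_\vartheta(x)$ is the law of $\varphi(\vartheta,x,\xi)$, then $\sup_\vartheta[\pi_\vartheta]<\infty$.
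\item[(ii)] Let each of the Borel sets $\Omega_1,\dots,\Omega_n$ be convex, semialgebraic, or a bounded $C^{1,\alpha}$ domain. Suppose that on each cell of the partition they generate, $\pi$ agrees with a Lipschitz policy. Then $[\pi]<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the monotonicity and cell decomposition theorems \cite[Chapter 3]{vdD}, there is $n_0$ such that each coordinate of $t\mapsto\varphi(\vartheta,x+ty,\xi)$ is piecewise monotone with at most $n_0$ pieces, for all $(\vartheta,x,y,\xi)$. Since $U$ is bounded, these functions have uniformly bounded variation. Now use $W_1(\pi_\vartheta(x),\pi_\vartheta(x'))\leq\E|\varphi(\vartheta,x,\xi)-\varphi(\vartheta,x',\xi)|$.

(ii) Since $W_1(\pi(x),\pi(x'))\leq C|x-x'|+C\sum_i|\one_{\Omega_i}(x)-\one_{\Omega_i}(x')|$, it suffices to bound $[\one_\Omega]$ for one set. The convex case is clear and the semialgebraic case follows from (i). For a $C^{1,\alpha}$ domain with unit normal $\mathbf n$, integrate over directions the number of points at which a ray from $x$ meets $\partial\Omega$. By the area formula the result is
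\[
\int_{\partial\Omega}\frac{|(z-x)\cdot\mathbf n(z)|}{|z-x|^d}\,dS(z).
\]
Let $x_0\in\partial\Omega$ be nearest to $x$. The numerator is at most $C|z-x_0|^{1+\alpha}+|x-x_0|$, and $|z-x|\geq\max\{|x-x_0|,|z-x_0|/2\}$. Hence the integral is bounded uniformly in $x$.
\end{proof}

Let $\cA$ be the set of symmetric matrix fields $a$ on $\R^d$, modulo null sets, with $\Lambda^{-1}I\leq a\leq\Lambda I$ and $[a]\leq K$.

\begin{lemma}[Compactness]\label{L.compact}
For bounded vector-valued $g$ and $\eps\leq1$,
\begin{equation}\label{e.BV}
\sup_x\int_{B_1(x)}|g-g^\eps|\leq C[g]\,\eps.
\end{equation}
The set $\cA$ is compact in $L^1_{\rm loc}$. It is stable under rotations, mollification, and the maps $a\mapsto a_{x,\rho}$ with $\rho\leq1$.
\end{lemma}

\begin{proof}
By its definition, $[\,\cdot\,]$ does not increase under these operations and is lower semicontinuous in $L^1_{\rm loc}$. If $g$ is smooth,
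\[
[g]\geq\int_{1/2}^1\int_{B_1}|y\cdot\nabla g(x+\rho y)|\,dy\,d\rho\geq\frac12\int_{B_{1/2}}|z\cdot\nabla g(x+z)|\,dz.
\]
Integrating over $x\in B_2(x_0)$ gives $\int_{B_1(x_0)}|\nabla g|\leq C[g]$. By mollification the same local $BV$ bound holds for all $g$. It implies \eqref{e.BV} and compactness.
\end{proof}

\subsection{Occupation estimates and stability}
We use the following classical facts.
\begin{enumerate}
\item[(F1)] Classical solutions of uniformly elliptic equations with bounded coefficients satisfy the Krylov--Safonov Harnack and H\"older estimates. The constants do not depend on the regularity of the coefficients \cite[Chapter 9]{GT}.
\item[(F2)] Let $Y$ be an It\^o process with bounded drift and bounded, uniformly elliptic diffusion matrix, and let $\tau$ be its exit time from a unit ball $B$. Then $\E\int_0^\tau|g(Y_t)|dt\leq C\|g\|_{L^d(B)}$, and It\^o's formula holds for functions in $W^{2,d}_{\rm loc}$. Also, \eqref{e.X} has a weak solution \cite[Chapter 2]{Kr80}.
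\item[(F3)] Call a bounded, uniformly elliptic field $a$ \emph{well posed} if the martingale problem for $a:\nabla^2$ has a unique solution from each point. This always holds if $d=1$. In any dimension it holds if $\E\int_0^\infty e^{-\beta t}g(X_t)dt$ is determined by the starting point, for all $\beta>0$ and bounded Lipschitz $g$. Uniqueness can be localized to open sets and patched together. Local uniqueness is unaffected by a bounded drift, a smooth change of variables, or multiplication of the operator by a smooth positive function. See \cite[Chapters 6 and 7]{SV} and \cite[Chapter VI]{Bass}.
\end{enumerate}

An \emph{admissible process} is either a weak solution of \eqref{e.X}, in which case we set $h=0$, or a sampled process with step $h\in(0,1]$. In the second case we allow sampling times $t_i=t_0+ih$ with $t_0\in[0,h]$, and an arbitrary action on $[0,t_0)$. With this convention, an admissible process restarted at a stopping time is, conditionally on the past, again admissible. For $\rho\leq1$ and $h\leq\rho^2$, the process $\rho^{-1}(Y_{\rho^2t}-x)$ is admissible for a model with the same constants. That model has matrix $a_{x,\rho}$, drift bounded by $\rho M$, and step $h/\rho^2$.

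Let $\cF_i$ be the information available at time $t_i$ before $\nu_i$ is drawn. Apply It\^o's formula on $[t_i,t_{i+1}]$, use (H1) and $\E[|Y_t-Y_{t_i}|\,|\,\cF_i]\leq C\sqrt h$, and average over $\nu_i$. This gives
\begin{equation}\label{e.cons}
\Big|\E\big[e^{-\beta h}\phi(Y_{t_{i+1}})\,\big|\,\cF_i\big]-\phi(Y_{t_i})-h(\cL\phi-\beta\phi)(Y_{t_i})\Big|\leq Ch^{3/2}\|\phi\|_{C^3},
\end{equation}
and the same bound with $\beta$ replaced by $0$.

\begin{lemma}[Occupation estimates]\label{L.occ}
Let $Y$ be admissible and let $g\geq0$ be Borel. Then $\E\int_0^\infty e^{-\beta t}g(Y_t)dt$, and also $\E\sum_{i\geq1}he^{-\beta t_i}g(Y_{t_i})$ if $h>0$, are at most $C\sup_x\|g\|_{L^d(B_1(x))}$, where $C=C(d,\Lambda,M,\beta)$.
\end{lemma}

\begin{proof}
For the integral, apply (F2) between the successive times $\tau_k$ at which $Y$ has moved a unit distance. The quantities $\E e^{-\beta\tau_k}$ decay geometrically.

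For the sum, let $\bar g$ be the convolution of $g$ with $h^{-d/2}e^{-|\cdot|/\sqrt h}$. For a fixed action the coefficients are Lipschitz, so the transition density has a Gaussian upper bound \cite[Chapter 1]{Fr}. Hence $\E[g(Y_{t_{i+1}})|\cF_i]\leq C\bar g(Y_{t_i})$. Since $\bar g(y)\geq e^{-|y-x|/\sqrt h}\bar g(x)$, Jensen's inequality gives
\[
h\,\bar g(Y_{t_i})\leq C\,\E\Big[\int_{t_i}^{t_{i+1}}\bar g(Y_t)\,dt\,\Big|\,\cF_i\Big].
\]
Apply the bound for the integral to $\bar g$, and use Minkowski's inequality.
\end{proof}

\begin{lemma}[Stability]\label{L.stab}
Let $Y^n$ be admissible processes for models with the same constants. Suppose that their steps tend to $0$, their drifts tend to $0$ uniformly, $Y_0^n\to y$, and their matrices $a_n$ converge to $a$ in $L^1_{\rm loc}$. Let $D\ni y$ be an open ball or annulus, and suppose that the martingale problem for $a$ has a unique solution $X$ up to the exit time $\tau$ from $D$. Then the processes $Y^n$ stopped on leaving $D$, together with their exit times, converge in law to $(X_{\cdot\wedge\tau},\tau)$. The exit times are uniformly integrable.
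\end{lemma}

\begin{proof}
The laws are tight because the coefficients are bounded. The first bound of Lemma \ref{L.occ} passes to any limit, first for continuous $g$ and then for Borel $g$.

Let $\phi\in C_c^\infty$, and let $a'$ be a bounded Lipschitz field that is close to $a$ in $L^d(\operatorname{supp}\phi)$. By It\^o's formula or \eqref{e.cons}, and by Lemma \ref{L.occ}, the process $\phi(Y^n_t)-\int_0^t(a':\nabla^2\phi)(Y_s^n)ds$ differs from a martingale, in $L^1$ at bounded times, by at most
\[
C\|a_n-a'\|_{L^d(\operatorname{supp}\phi)}+o(1).
\]
Let $n\to\infty$ and then $a'\to a$. This shows that every limit solves the martingale problem for $a$.

By the law of the iterated logarithm, such a solution leaves $\overline D$ immediately after reaching $\partial D$. So the exit time is almost surely a continuous functional of the path. Finally, the expected exit times are bounded uniformly in $n$ and in the starting point. Restarting then bounds their second moments.
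\end{proof}

\section{Estimates for coefficients invariant along a subspace}\label{S.inv}

In this section all matrix fields are smooth, with eigenvalues in $[\Lambda^{-1},\Lambda]$, and all constants are universal. The first lemma says that a solution in a ball oscillates at a faster rate than any positive solution in an annulus can grow.

\begin{lemma}[Comparison with a positive solution]\label{L.three}
Let $2\leq k\leq d$ and let $A$ be a matrix field on $\R^k$. There is a universal $R\geq4$ with the following property. Suppose that $A:\nabla^2w=0$ in $B_{R\rho}$, with $w$ continuous on the closure. Suppose also that $\psi>0$ and $A:\nabla^2\psi=0$ in $\{\rho/(2R)<|z|<2R\rho\}$. If $m(s)=\max_{|z|=s}\psi$, then
\[
\frac{\osc_{B_\rho}w}{m(\rho)}\leq\frac12\,\frac{\osc_{B_{R\rho}}w}{m(R\rho)}.
\]
\end{lemma}

\begin{proof}
Spheres in $\R^k$ are connected. So by (F1) there is a universal $H\geq2$ such that every nonnegative solution in $\{s/2<|z|<2s\}$ satisfies $\max\leq H\min$ on $\{|z|=s\}$. We may assume $w(0)=0$. By the maximum principle, $w$ then vanishes somewhere on each sphere centered at $0$.

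Let $R=2^n$, $D_i=\{2^{-i}\rho\leq|z|\leq2^i\rho\}$, and
\[
W=\osc_{B_\rho}w+H\,\frac{\osc_{B_{R\rho}}w}{m(R\rho)}\,\psi.
\]
Then $|w|\leq W$ on $\partial D_n$, and hence in $D_n$.

Suppose $|w|\leq qW$ in $D_i$ for some $i\geq1$, and consider a boundary sphere of $D_{i-1}$. The nonnegative solutions $qW\pm w$ equal $qW$ at some point of this sphere. Harnack's inequality, applied to them and to $W$, gives $qW\pm w\geq H^{-2}qW$ on the whole sphere. By the maximum principle, $|w|\leq(1-H^{-2})qW$ in $D_{i-1}$. After $n$ steps,
\[
\osc_{B_\rho}w\leq2(1-H^{-2})^n\Big(\osc_{B_\rho}w+H\,\frac{m(\rho)}{m(R\rho)}\osc_{B_{R\rho}}w\Big).
\]
It remains to choose $n\geq2$ with $2(1-H^{-2})^n\leq1/(4H)$.
\end{proof}

Write $\exc(w;D)=\inf_\ell\|w-\ell\|_{L^\infty(D)}$, where $\ell$ ranges over affine functions.

\begin{proposition}[Occupation time and flatness]\label{P.gap}
Let $a$ be invariant under translations along a subspace $S\neq\R^d$. Suppose $a:\nabla^2w=0$ and $|w|\leq1$ in $B_5$. Let $X$ be the diffusion generated by $a:\nabla^2$, started in $B_1$, and let $\tau$ be its exit time from $B_1$. There are universal $C$ and $\kappa_0\in(0,1)$ such that for all $s\in(0,1]$ and $x\in S\cap\overline B_1$,
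\[
\frac{\exc(w;B_s(x))}{s^2}\ \E\int_0^\tau\one_{\{\dist(X_t,S)\leq s\}}\,dt\leq Cs^{\kappa_0}.
\]
\end{proposition}

\begin{proof}
Since $\E\tau\leq C$, we may assume that $s$ is small. Use coordinates $(y,z)\in S\times S^\perp$, let $k=\dim S^\perp$, and let $A(z)$ be the $zz$ block of $a$. Take a smooth $\chi$ on $\R^k$ with $\one_{B_1}\leq\chi\leq\one_{B_2}$, and solve
\[
A:\nabla^2\phi=-s^{-2}\chi(z/s)\ \text{ in }\{|z|<2\},\qquad\phi=0\ \text{ on }\{|z|=2\}.
\]
Let $G=\max\phi$. By It\^o's formula, the expectation in the statement is at most $s^2G$. After a translation along $S$, it therefore suffices to prove
\begin{equation}\label{e.goal}
G\,\exc(w;B_s)\leq Cs^{\kappa_0}
\end{equation}
for a solution $w$ in $B_4$ with $|w|\leq1$.

\medskip

\noindent{\bf Step 1.} We compare $w$ with solutions that depend only on $z$. Difference quotients of $w$ along $S$ are solutions. Iterating the H\"older estimate as in \cite[Section 5.3]{CC} gives $\|\nabla_yw\|_{C^\alpha(B_2)}\leq C$ for a universal $\alpha\in(0,1)$. With $q=\nabla_yw(0)$, we get
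\begin{equation}\label{e.tang}
|w(y,z)-w(0,z)-q\cdot y|\leq C|y|(|y|+|z|)^\alpha\qquad\text{for }|y|,|z|\leq1.
\end{equation}
For $\rho\leq1$, let $w_\rho(z)$ solve $A:\nabla^2w_\rho=0$ in $\{|z|<\rho\}$ with boundary values $w(0,\cdot)$. Then $w-q\cdot y-w_\rho$ is a solution in the cylinder $\{|y|<1,\,|z|<\rho\}$. By \eqref{e.tang}, its absolute value on the boundary is at most
\[
C\rho^{\alpha-1}\big(|y|^2+\rho^2+d\Lambda^2(\rho^2-|z|^2)\big).
\]
This function is a supersolution, so the maximum principle gives
\begin{equation}\label{e.repl}
|w(0,z)-w_\rho(z)|\leq C\rho^{1+\alpha}\qquad\text{for }|z|\leq\rho.
\end{equation}
If $S=\{0\}$, both \eqref{e.tang} and \eqref{e.repl} are trivial.

\medskip

\noindent{\bf Step 2.} Let $k=1$. Then $\int|\phi''|\leq C/s$, so $G\leq C/s$. Also $w_s$ is affine, so \eqref{e.tang} and \eqref{e.repl} give $\exc(w;B_s)\leq Cs^{1+\alpha}$. This proves \eqref{e.goal}.

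\medskip

\noindent{\bf Step 3.} Let $k\geq2$, $\psi=G-\phi\geq0$, and $m(\rho)=\max_{|z|=\rho}\psi$. The function $\psi$ vanishes somewhere in $\{|z|\leq2s\}$, is a positive solution in $\{2s<|z|<2\}$, and equals $G$ on $\{|z|=2\}$. Apply Harnack's inequality with a right-hand side in $\{|z|<8R^2s\}$, and compare $\psi$ with the subsolution $\frac G4(|z|^2-\frac14)$ in $\{\frac12<|z|<2\}$. This yields
\begin{equation}\label{e.m}
m(\rho)\leq C\quad\text{for }\rho\leq4R^2s,\qquad G\leq6\,m(1).
\end{equation}

Let $\rho_i=R^{-i}$, and let $n$ be the largest index with $\rho_n\geq4Rs$. Lemma \ref{L.three}, applied to a linear function, gives $\rho_i/m(\rho_i)\leq2^{-i}/m(1)$ for $i\leq n$. Let $o_i$ be the oscillation of $w(0,\cdot)$ on $\{|z|\leq\rho_i\}$. Lemma \ref{L.three}, applied to $w_{\rho_i}$, and \eqref{e.repl} give
\[
\frac{o_{i+1}}{m(\rho_{i+1})}\leq\frac12\,\frac{o_i}{m(\rho_i)}+\frac{C\rho_{i+1}}{m(\rho_{i+1})}\leq\frac12\,\frac{o_i}{m(\rho_i)}+\frac{C2^{-i}}{m(1)},\qquad i<n.
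\]
Hence $m(1)(o_n+\rho_n)\leq C(n+1)2^{-n}m(\rho_n)$. By \eqref{e.tang}, $\exc(w;B_s)\leq o_n+C\rho_n$. Since $R^{-n}<4R^2s$, \eqref{e.m} now gives \eqref{e.goal} for any $\kappa_0<\ln2/\ln R$.
\end{proof}

\section{Homogeneous coefficients}

A \emph{cone} is a matrix field $c$ with $c_{0,\rho}=c$ almost everywhere for each $\rho>0$. By (F2), null sets do not affect the martingale problem, so we take $c$ to be exactly homogeneous of degree zero. Weak uniqueness will be proved by induction on the dimension, and the next lemma is the first half of the inductive step.

\begin{lemma}[Well-posedness of cones]\label{L.cone}
Let $d\geq2$. Suppose that every bounded, uniformly elliptic field on $\R^{d-1}$ with finite radial variation is well posed. Then every cone $c\in\cA$ on $\R^d$ is well posed.
\end{lemma}

\begin{proof}
\noindent{\bf Step 1.} We bound the radial variation of the slice $\bar c(z)=c(z,1)$, $z\in\R^{d-1}$. Let $|z_0|\leq2$ and $x=(z_0,1)$. For $|\zeta|<\frac14$ and $-\frac14<t<0$, the point $y=(\zeta+tz_0,t)$ lies in $B_1$, and
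\[
c(x+\rho y)=\bar c\Big(z_0+\frac{\rho}{1+\rho t}\,\zeta\Big).
\]
The map $(\zeta,t)\mapsto y$ has Jacobian one. For each $t$, the function $\rho\mapsto\rho/(1+\rho t)$ is increasing on $(0,1]$ and its range contains $(0,1]$. Refine the partition in Definition \ref{D.var} and use Fatou's lemma in $t$. We find that the continuous curve $\rho\mapsto\bar c_{z_0,\rho}$, $\rho\in(0,1]$, has length at most $4K$ in $L^1(B_{1/4})$.

\medskip

\noindent{\bf Step 2.} We prove local uniqueness away from the origin. After a rotation it suffices to work near the positive $x_d$-axis. In the variables $z=(x_1,\dots,x_{d-1})/x_d$ and $\ln x_d$, the operator $x_d^2\,c:\nabla^2$ has a locally bounded drift and the leading matrix
\[
J(z)\bar c(z)J(z)^T,\qquad J(z)=\begin{pmatrix}I&-z\\0&1\end{pmatrix}.
\]
Let $\chi(z)$ be a smooth cutoff supported in $B_1$ and equal to one near $0$. By (F3), it suffices to show that $\hat a=\chi J\bar cJ^T+(1-\chi)I$ is well posed on $\R^d$. This field depends only on $z$. By Step 1, its $zz$ block $A$ satisfies $[A(\cdot/4)]<\infty$, so $A$ is well posed on $\R^{d-1}$.

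Let $(Z,Z')$ solve the martingale problem for $\hat a$, where $Z'$ is the last coordinate. The law of $Z$ is determined. Projecting $Z'$ on $Z$, we can write
\[
dZ'_t=q(Z_t)\cdot dZ_t+q'(Z_t)\,dW_t.
\]
Here $q$ and $q'>0$ are bounded functions determined by $\hat a$, and $W$ is a Brownian motion with $\langle W,Z\rangle=0$.

Let $\gamma$ be a deterministic step function with compact support, and change the measure by the density $\exp(\int\gamma\,dW-\frac12\int\gamma^2dt)$. The process $Z$ still solves the martingale problem for $A$, so its law does not change. Such densities are total in the $L^2$ space generated by $W$. Hence $Z$ and $W$ are independent, and the law of $(Z,Z')$ is determined.

By patching, the law of any solution for $c$ up to the hitting time $T_0$ of the origin is determined by its starting point.

\medskip

\noindent{\bf Step 3.} We treat the origin. Fix $\beta>0$ and $0\leq g\leq g_0$ in $C_c(\R^d\setminus\{0\})$, with $g_0\not\equiv0$. For $y\neq0$ put
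\[
F(y)=\E_y\int_0^{T_0}e^{-\beta t}g(X_t)\,dt,\qquad F_0(y)=\E_y\int_0^{T_0}e^{-\beta t}g_0(X_t)\,dt.
\]
The support theorem \cite[Section I.8]{Bass} gives $F_0>0$. Let $l(\rho)$ and $L(\rho)$ be the infimum and supremum of $F/F_0$ on $\partial B_\rho$, where $\rho\leq1$ is so small that $g_0=0$ on $B_\rho$. By the strong Markov property, $F-l(\rho)F_0$ and $L(\rho)F_0-F$ are nonnegative in $\overline B_\rho\setminus\{0\}$.

Consider the discounted exit distributions from $\{\rho/4<|y|<\rho\}$ for two starting points on $\partial B_{\rho/2}$. They are comparable within a factor $H$ independent of $\rho$. Indeed, this is (F1) for the mollified fields $c^\eps$, and it passes to the limit by Step 2 and Lemma \ref{L.stab}. So each of the two functions above, and also $F_0$, varies by at most a factor $H$ on $\partial B_{\rho/2}$. The two functions add up to $(L(\rho)-l(\rho))F_0$. Hence one of them is at least $(L(\rho)-l(\rho))F_0/(2H^2)$ on the whole sphere, and
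\[
L(\rho/2)-l(\rho/2)\leq\big(1-\tfrac1{2H^2}\big)\big(L(\rho)-l(\rho)\big).
\]

Let $X$ be any solution started at $0$. Let $\varsigma_1,\varsigma_2,\dots$ be its successive first visits to $\partial B_\rho$ after a visit to $0$. Then
\[
\E\int_0^\infty e^{-\beta t}g(X_t)\,dt=\E\sum_ke^{-\beta\varsigma_k}F(X_{\varsigma_k}),
\]
and likewise for $g_0$ and $F_0$. The ratio of the two integrals thus lies in $[l(\rho),L(\rho)]$ for all small $\rho$, and is the same for every solution. So the discounted occupation measure on $\R^d\setminus\{0\}$ is determined up to a factor. Its total mass is $1/\beta$ by (F2), which fixes the factor. For other starting points, condition at $T_0$. The lemma follows from (F3).
\end{proof}

Next we show that a field in $\cA$ is close to a cone at most scales, and that the centers of these cones line up. From now on, $\|\cdot\|$ without a subscript is the norm of $L^1(B_8)$.

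\begin{lemma}[Quantitative stratification]\label{L.strat}
Let $\theta\in(0,\frac12)$ and $\eta>0$. There is $N_0=N_0(\theta,\eta,d,\Lambda,K)$ with the following property. For any $a\in\cA$, each pair $(x,\rho)\in\R^d\times(0,\frac18]$ can be given a label in $\{*,0,1,\dots,d\}$ so that:
\begin{enumerate}
\item[(i)] For each $x$ and $\rho_0\leq\frac18$, at most $N_0$ of the pairs $(x,\rho_0\theta^m)$, $m\geq0$, have label $*$.
\item[(ii)] If $(x,\rho)$ has label $j\neq*$, there are a subspace $S$ and a cone $c\in\cA$, invariant along $S$, with $\|a_{x,\rho}-c\|<\eta$. Moreover, $\dist(x'-x,S)\leq\theta\rho$ whenever $|x'-x|\leq2\rho$ and $(x',\rho)$ has label $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cC_j$ be the compact set of cones in $\cA$ that are invariant along some $j$-dimensional subspace. Put $\eta_d=\eta$. Given $\eta_{j+1}$, we claim that there is $\eta_j\in(0,\eta_{j+1}]$ for which the following holds. Let $\bar a\in\cA$, let $c\in\cC_j$ be invariant along a $j$-dimensional $S$, and let $c'\in\cC_0$. If
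\[
\|\bar a-c\|<\eta_j,\qquad\|\bar a(y+\cdot)-c'\|<\eta_j,\qquad|y|\leq2,\qquad\dist(y,S)\geq\theta,
\]
then $\dist(\bar a,\cC_{j+1})<\eta_{j+1}$.

If not, Lemma \ref{L.compact} gives limits $c,c',S,y$ with $y\notin S$, $c=c'(\cdot-y)$ on $B_1$, and $c\notin\cC_{j+1}$. As distributions on $B_1$, both $x\cdot\nabla c$ and $(x-y)\cdot\nabla c$ vanish. So $y\cdot\nabla c=0$ on $B_1$, and on $\R^d$ by homogeneity. Thus $c\in\cC_{j+1}$, a contradiction.

Label $(x,\rho)$ by the largest $j$ with $\dist(a_{x,\rho},\cC_j)<\eta_j$, and by $*$ if there is none. The claim gives (ii) for $j<d$, and the case $j=d$ is immediate.

For (i), there is $\eta'>0$ such that every $\bar a\in\cA$ with $\sup_{1/2\leq s\leq1}\|\bar a-\bar a_{0,s}\|<\eta'$ satisfies $\dist(\bar a,\cC_0)<\eta_0$. Indeed, a limit of counterexamples satisfies $\bar a=\bar a_{0,s}$ on $B_8$ for $s\in[\frac12,1]$, hence for all $s\in(0,1]$. It therefore agrees on $B_8$ with the cone $\lim_{s\to0}\bar a_{0,s}\in\cA$.

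Consequently, if $(x,\rho)$ has label $*$, the curve $s\mapsto a_{x,s}$ has length at least $\eta'$ in $L^1(B_8)$ over $[\rho/2,\rho]$. Its length over $(0,\frac18]$ is at most $8^dK$. So we can take $N_0=8^dK/\eta'$.
\end{proof}

\section{Error estimates}

Throughout this section we assume (H1)(H2). We first transfer Proposition \ref{P.gap} to coefficients that are only close to a cone.

\begin{lemma}[Estimate at one scale]\label{L.one}
Suppose that every cone in $\cA$ is well posed. There are universal $p\in(1,2)$ and $C_0$ such that, for each $\theta\in(0,\frac1{10}]$, some $\eta=\eta(\theta,d,\Lambda,M,K)\in(0,1)$ has the following property.

Let $\rho\leq\eta$ and $0<\eps\leq\eta\rho$. Suppose $\|a_{x,\rho}-c\|<\eta$, where $c\in\cA$ is a cone invariant along a subspace $S$. Let $w\in C^2(B_6)$ satisfy
\[
|w|\leq1,\qquad\big|(a^\eps)_{x,\rho}:\nabla^2w+\rho\,(\tb^\eps)_{x,\rho}\cdot\nabla w\big|\leq\eta.
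\]
Let $Y$ be admissible with $h\leq\eps^2$ and $|Y_0-x|\leq\rho/2$, and let $\tau$ be its exit time from $B_\rho(x)$. Set
\[
T=\rho^{-2}\,\E\int_0^\tau\one_{\{\dist(Y_t-x,S)\leq3\theta\rho\}}\,dt,\qquad\omega=\sup_{y\in S\cap\overline B_1}\exc(w;B_{10\theta}(y)).
\]
Then $T\,(2+\theta^{-2}\omega)^p\leq C_0$.
\end{lemma}

\begin{proof}
Let $p=1+\kappa_0/2$. Consider first a smooth field invariant along $S$, its driftless diffusion started in $B_1$, and an exact solution in $B_5$ bounded by one. Let $T'$ be the expected time spent within distance $10\theta$ of $S$ before leaving $B_1$. We have $T'\leq C$ and $\omega\leq1$. If $S\neq\R^d$, Proposition \ref{P.gap} gives
\[
T'(\theta^{-2}\omega)^p\leq C\theta^{\kappa_0-2(p-1)}=C.
\]
If $S=\R^d$, the field is constant and $\omega\leq C\theta^2$. In both cases
\begin{equation}\label{e.exact}
T'(2+\theta^{-2}\omega)^p\leq C_0-1
\end{equation}
for a universal $C_0$. In particular, $C_0$ does not depend on $\theta$.

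Now fix $\theta$, and suppose that the lemma fails along a sequence $\eta_n\to0$. By Lemma \ref{L.compact} and (F1), we may pass to a subsequence with the following properties. The cones $c_n$ converge to a cone $c\in\cA$ invariant along $S=\lim S_n$. The rescaled fields and their mollifications converge in $L^1_{\rm loc}$ to a field equal to $c$ on $B_8$. The rescaled starting points converge to $y_0\in\overline B_{1/2}$. Finally, $w_n\to w$ uniformly on $\overline B_5$.

Let $X$ be the unique diffusion for $c$, and let $\tau_1,\tau_5$ be its exit times from $B_1,B_5$. Apply It\^o's formula to $w_n$ along the diffusion generated by the operator in its equation. Lemma \ref{L.stab} gives $w(y)=\E_yw(X_{\tau_5})$ for $y\in B_5$.

The fields $c^{1/k}$ are smooth and invariant along $S$. Let $w^{(k)}$ solve $c^{1/k}:\nabla^2w^{(k)}=0$ in $B_5$ with boundary values $w$. By Lemma \ref{L.stab} and (F1), $w^{(k)}\to w$ locally uniformly. So the corresponding quantities $\omega_n$ and $\omega^{(k)}$ have the same limit.

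Let $g$ be continuous with values in $[0,1]$, equal to one within distance $4\theta$ of $S$ and to zero beyond distance $10\theta$. Apply Lemma \ref{L.stab} to the rescaled processes $Y^n$, whose steps are at most $\eta_n^2$, and to the diffusions for $c^{1/k}$ started at $y_0$. We obtain
\[
\limsup_nT_n\leq\E_{y_0}\int_0^{\tau_1}g(X_t)\,dt\leq\liminf_kT'_k.
\]
Now \eqref{e.exact} for $c^{1/k}$ and $w^{(k)}$ gives $\limsup_nT_n(2+\theta^{-2}\omega_n)^p\leq C_0-1$, a contradiction.
\end{proof}

For $\eps\in(0,1]$, let $v^\eps$ be the bounded smooth solution of
\begin{equation}\label{e.veps}
a^\eps:\nabla^2v^\eps+\tb^\eps\cdot\nabla v^\eps-\beta v^\eps+f^\eps=0\qquad\text{in }\R^d.
\end{equation}
The maximum principle and Schauder estimates on balls of radius $\eps$ give
\begin{equation}\label{e.crude}
\|v^\eps\|_\infty\leq M/\beta,\qquad\|\nabla^kv^\eps\|_\infty\leq C\eps^{-k}\quad(k\leq3).
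\end{equation}
Put $\Psi^\eps=1+|\nabla v^\eps|+|\nabla^2v^\eps|$.

\begin{proposition}[Integrability of the Hessian along trajectories]\label{P.hess}
Suppose that every cone in $\cA$ is well posed, and let $p$ be as in Lemma \ref{L.one}. For each $\delta>0$ there is $C=C(\delta,d,\Lambda,M,K,\beta)$ such that, for all $\eps\in(0,1]$ and all admissible $Y$ with $h\leq\eps^2$,
\[
\E\int_0^\infty e^{-\beta t}\Psi^\eps(Y_t)^p\,dt\leq C\eps^{-\delta}.
\]
\end{proposition}

\begin{proof}
\noindent{\bf Step 1.} We choose the parameters. Let $c_0=3/(8d\Lambda+12)$ and $C_1=C_0/c_0\geq1$; both are universal. Fix $\theta\leq\frac1{10}$ with $(d+2)C_1\leq\theta^{-\delta}$. Take $\eta$ from Lemma \ref{L.one}, and then the labels and $N_0$ from Lemma \ref{L.strat}. Set
\[
\mu=2M/\eta,\qquad\rho_0=\min\{\eta,\ \theta/\mu,\ 1/8,\ 1/M,\ \beta^{-1/2}\},\qquad\rho_m=\rho_0\theta^m.
\]
If $\eps>\eta\rho_0$, the result follows from \eqref{e.crude}. Otherwise, let $n$ be the largest index with $\eps\leq\eta\rho_n$. Define the continuous functions
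\[
e_m(x)=\min_{\ell\text{ affine}}\Big\{\rho_m^{-2}\|v^\eps-\ell\|_{L^\infty(B_{7\rho_m}(x))}+\mu(1+|\nabla\ell|)\Big\}.
\]
Clearly $e_0\leq C$ and $e_{m+1}\leq\theta^{-2}e_m$. For any affine $\ell$,
\begin{equation}\label{e.affine}
a^\eps:\nabla^2(v^\eps-\ell)+\tb^\eps\cdot\nabla(v^\eps-\ell)=\beta v^\eps-f^\eps-\tb^\eps\cdot\nabla\ell.
\end{equation}
The right-hand side is bounded by $2M(1+|\nabla\ell|)$, and its gradient by $C\eps^{-1}(1+|\nabla\ell|)$. Since $\eps\leq\rho_n\leq\eps/(\eta\theta)$, the Schauder estimate in $B_\eps(x)$ gives
\begin{equation}\label{e.last}
\Psi^\eps(x)\leq Ce_n(x).
\end{equation}

Partition $\R^d$ into at most $(d+2)^n$ nonempty classes according to the labels of $(x,\rho_0),\dots,(x,\rho_{n-1})$. Fix one class $Q$, and put
\[
Q_m=\{x:\dist(x,Q)\leq\rho_m\},\qquad\Phi_m=\E\int_0^\infty e^{-\beta t}\,\one_{Q_m}(Y_t)\,e_m(Y_t)^p\,dt.
\]
We always have $\Phi_{m+1}\leq\theta^{-2p}\Phi_m$. In the next two steps we prove that, for $m<n$,
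\begin{equation}\label{e.rec}
\Phi_{m+1}\leq C_1\Phi_m\qquad\text{if the label of $Q$ at scale $\rho_m$ is not $*$.}
\end{equation}

\medskip

\noindent{\bf Step 2.} We estimate one passage through a ball. Write $\rho=\rho_m$. Let $x\in Q$, and let $S$ be the subspace given by Lemma \ref{L.strat}(ii). Define $\bar e(x)$ like $e_m(x)$, but with the ball $B_{6\rho}(x)$, and let $\ell$ attain the minimum. Then
\begin{equation}\label{e.lower}
e_m\geq\bar e(x)\quad\text{on }B_\rho(x),\qquad B_\rho(x)\subset Q_m.
\end{equation}
By \eqref{e.affine} and the choice of $\mu$, the function
\[
w(y)=\frac{(v^\eps-\ell)(x+\rho y)}{\rho^2\bar e(x)}
\]
satisfies the hypotheses of Lemma \ref{L.one}.

Let $z\in Q_{m+1}\cap B_\rho(x)$. There is $x'\in Q$ with $|z-x'|<2\theta\rho$, so Lemma \ref{L.strat}(ii) gives $\dist(z-x,S)\leq3\theta\rho$. After rescaling, $B_{7\theta\rho}(z)$ therefore lies in a ball $B_{10\theta}(y)$ with $y\in S\cap\overline B_1$.

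The best affine approximation of $w$ on this ball has error at most $\omega$. Since $|w|\leq1$, its slope is at most $1/\theta$. Scale it back and add it to $\ell$. As $\mu\rho\leq\theta$, we obtain
\[
e_{m+1}(z)\leq\bar e(x)\theta^{-2}\omega+\mu(1+|\nabla\ell|)+\frac{\mu\rho}\theta\,\bar e(x)\leq\bar e(x)\,(2+\theta^{-2}\omega).
\]

Now let an admissible process with the given step start in $B_{\rho/2}(x)$, and let $\tau$ be its exit time from $B_\rho(x)$. Lemma \ref{L.one} gives
\[
\E\int_0^\tau\one_{Q_{m+1}}(Y_t)\,e_{m+1}(Y_t)^p\,dt\leq C_0\,\rho^2\,\bar e(x)^p.
\]
It\^o's formula for $e^{-\beta t}(\rho^2-|Y_t-x|^2)$ shows that
\[
\tfrac34\rho^2\leq(\beta\rho^2+2d\Lambda+2M\rho)\,\E\int_0^\tau e^{-\beta t}dt,
\]
so $\E\int_0^\tau e^{-\beta t}dt\geq c_0\rho^2$. Together with \eqref{e.lower}, this yields
\begin{equation}\label{e.pass}
\E\int_0^\tau e^{-\beta t}\one_{Q_{m+1}}(Y_t)\,e_{m+1}(Y_t)^p\,dt\leq C_1\,\E\int_0^\tau e^{-\beta t}\one_{Q_m}(Y_t)\,e_m(Y_t)^p\,dt.
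\end{equation}

\medskip

\noindent{\bf Step 3.} We add up the passages. Let $\tau_0=0$, and let $\varsigma_k$ be the first time $t\geq\tau_{k-1}$ with $Y_t\in Q_{m+1}$. If $\varsigma_k<\infty$, let $x_k$ be the first point of a fixed dense sequence in $Q$ with $|Y_{\varsigma_k}-x_k|<2\theta\rho$. Let $\tau_k$ be the next exit time from $B_\rho(x_k)$.

By continuity of the paths, $\varsigma_k\to\infty$. So the disjoint intervals $[\varsigma_k,\tau_k)$ cover all times at which $Y_t\in Q_{m+1}$. Apply \eqref{e.pass} to the process restarted at $\varsigma_k$, multiply by $e^{-\beta\varsigma_k}$, take expectations, and sum over $k$. This proves \eqref{e.rec}.

\medskip

\noindent{\bf Step 4.} By Lemma \ref{L.strat}(i), at most $N_0$ labels of $Q$ are $*$. Hence $\Phi_n\leq C\,C_1^n\,\theta^{-2pN_0}$. Summing over the classes and using \eqref{e.last}, we conclude that
\[
\E\int_0^\infty e^{-\beta t}\Psi^\eps(Y_t)^p\,dt\leq C\big((d+2)C_1\big)^n\leq C\theta^{-n\delta}\leq C\eps^{-\delta}.\qedhere
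\]
\end{proof}

We now turn to the main results. Let $p'=p/(p-1)$ and $\kappa_1=1/(2dp')$, a universal constant. By \eqref{e.veps}, the residual $\mathcal R^\eps=\cL v^\eps-\beta v^\eps+f$ satisfies
\begin{equation}\label{e.res}
|\mathcal R^\eps|\leq g_\eps\Psi^\eps,\qquad g_\eps=|a-a^\eps|+|\tb-\tb^\eps|+|f-f^\eps|.
\end{equation}
Since $g_\eps$ is bounded, \eqref{e.BV} gives
\begin{equation}\label{e.g}
\sup_x\|g_\eps^{p'}\|_{L^d(B_1(x))}\leq C\eps^{1/d}.
\end{equation}

\begin{theorem}[Weak uniqueness]\label{T.unique}
Let $d\geq1$. Let $a$ be a bounded, uniformly elliptic, symmetric Borel matrix field on $\R^d$ with $[a]<\infty$, and let $\tb$ be bounded and Borel. Then the SDE in \eqref{e.X} has a weak solution from each starting point, and this solution is unique in law.
\end{theorem}

\begin{proof}
Existence is in (F2), and by (F3) we may take $\tb=0$. We use induction on $d$, the case $d=1$ being classical. Suppose that the theorem holds in dimension $d-1$, and choose $\Lambda,K$ with $a\in\cA$. Let $\beta>0$, and let $f$ be bounded and Lipschitz, so that \eqref{e.data} holds after enlarging the constants. By Lemma \ref{L.cone}, Proposition \ref{P.hess} applies.

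Let $X$ be any weak solution from $x$. By It\^o's formula,
\[
\E\int_0^\infty e^{-\beta t}f(X_t)\,dt-v^\eps(x)=\E\int_0^\infty e^{-\beta t}\mathcal R^\eps(X_t)\,dt.
\]
Apply H\"older's inequality to \eqref{e.res}. Bound the factor with $g_\eps$ by Lemma \ref{L.occ} and \eqref{e.g}, and the factor with $\Psi^\eps$ by Proposition \ref{P.hess} with $\delta=p\kappa_1$. This gives
\begin{equation}\label{e.cont}
\Big|\E\int_0^\infty e^{-\beta t}f(X_t)\,dt-v^\eps(x)\Big|\leq C\eps^{2\kappa_1}\eps^{-\kappa_1}=C\eps^{\kappa_1}.
\end{equation}
The function $v^\eps$ does not depend on the choice of $X$. Letting $\eps\to0$ and using (F3), we obtain uniqueness.
\end{proof}

\begin{theorem}[Discretization error for a fixed policy]\label{T.error}
Assume {\rm(H1)(H2)}. Then $V[\pi]$ is well defined, and there are $\kappa=\kappa(d,\Lambda)>0$ and $C=C(d,\Lambda,M,K,\beta)$ such that
\[
\|V[\pi]-V_h[\pi]\|_\infty\leq Ch^\kappa\qquad\text{for all }h\in(0,1).
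\]
\end{theorem}

\begin{proof}
By Theorem \ref{T.unique}, $V[\pi]$ is well defined and all cones in $\cA$ are well posed. The derivation of \eqref{e.cont} applies to any triple satisfying \eqref{e.data}. Hence $\|V[\pi]-v^\eps\|_\infty\leq C\eps^{\kappa_1}$.

Take $\eps=h^{1/8}$, so that $\sqrt h\,\eps^{-3}=\eps$. Let $Y$ be the sampled process from $x$. Multiply \eqref{e.cons} for $\phi=v^\eps$ by $e^{-\beta t_i}$ and sum over $i$. By \eqref{e.crude} and \eqref{e.res},
\begin{equation}\label{e.disc}
|V_h[\pi](x)-v^\eps(x)|\leq C\eps+\E\sum_{i\geq1}he^{-\beta t_i}(g_\eps\Psi^\eps)(Y_{t_i}).
\end{equation}
Here the term $i=0$, which is at most $Ch\eps^{-2}$, has been absorbed in $C\eps$.

The function $\Psi^\eps$ has Lipschitz constant $C\eps^{-3}$. Hence, by Proposition \ref{P.hess},
\[
\E\sum_{i\geq1}he^{-\beta t_i}\Psi^\eps(Y_{t_i})^p\leq C\,\E\int_0^\infty e^{-\beta t}\Psi^\eps(Y_t)^p\,dt+C(\sqrt h\,\eps^{-3})^p\leq C\eps^{-p\kappa_1}.
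\]
By Lemma \ref{L.occ} and \eqref{e.g}, $\E\sum_{i\geq1}he^{-\beta t_i}g_\eps(Y_{t_i})^{p'}\leq C\eps^{1/d}$. H\"older's inequality now bounds the right-hand side of \eqref{e.disc} by $C\eps^{\kappa_1}$. The theorem follows with $\kappa=\kappa_1/8$.
\end{proof}

The real field with the exponential function is o-minimal \cite{Wil}. Proposition \ref{P.ex}(i) therefore applies to any $U$-valued network built from finitely many arithmetic operations, exponentials, logarithms and comparisons. This includes ReLU, sigmoid, tanh and softmax layers, and an $\arg\max$ over finitely many actions with ties broken by index.

\begin{corollary}[Neural network policies]\label{C.net}
Assume {\rm(H1)}, and let $\pi_\vartheta$ be as in Proposition \ref{P.ex}{\rm(i)}. Suppose that $\lambda=0$, or that the entropy of $\pi_\vartheta(x)$ is a bounded definable function of $(\vartheta,x)$. Then, for all $h\in(0,1)$,
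\[
\sup_{\vartheta\in\R^m}\|V[\pi_\vartheta]-V_h[\pi_\vartheta]\|_\infty\leq Ch^\kappa,\qquad\kappa=\kappa(d,\Lambda).
\]
In particular, if $\hat\vartheta$ maximizes $V_h[\pi_\vartheta](x)$ up to an error $\iota$, then it maximizes $V[\pi_\vartheta](x)$ up to the error $\iota+2Ch^\kappa$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{P.ex}(i) to the policy and to its entropy. This gives (H2) with one constant $K$ for all $\vartheta$. Both claims now follow from Theorem \ref{T.error}.
\end{proof}

The entropy condition holds for the networks above when $U$ is finite and the network outputs the action probabilities.

\appendix

\section{Remarks}\label{S.app}

We give two examples, both with $b=0$, $\beta=1$ and $\lambda=0$. The first shows that bounds on the density of the policy cannot replace (H2).

\begin{proposition}[No uniform estimate over bounded densities]
Let $d=1$, $U=[1,3]$, $\Sigma(x,u)=2u$ and $r(x,u)=\cos x$. Let $\pi_n(x)$ have the density $\frac12+\frac14(u-2)\sin nx$, which lies in $[\frac14,\frac34]$. Then
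\[
\lim_{h\to0}\lim_{n\to\infty}\big(V[\pi_n](0)-V_h[\pi_n](0)\big)>0.
\]
\end{proposition}

\begin{proof}
Here $a_n(x)=2+\frac16\sin nx$, and its harmonic mean $\bar a$ is less than $2$. The functions $V_n=V[\pi_n]$ satisfy $|V_n|\leq1$ and $V_n''=(V_n-\cos x)/a_n$. Since $1/a_n\to1/\bar a$ weakly, $V_n\to\cos x/(1+\bar a)$ locally uniformly.

Let $\bar\pi$ be the uniform policy. Fix $h$ and start at $0$, where $\pi_n(0)=\bar\pi$. For each $i\geq1$, the density of $Y_{ih}$ under $\pi_n$ converges in $L^1$ to its density under $\bar\pi$. This follows by induction on $i$ from the Riemann--Lebesgue lemma and Scheff\'e's lemma. Therefore
\[
\lim_nV_h[\pi_n](0)=V_h[\bar\pi](0)=h\Big(1-\frac12\int_1^3e^{-h(1+u)}du\Big)^{-1}.
\]
As $h\to0$ this tends to $1/3$, which is less than $1/(1+\bar a)$.
\end{proof}

The second example shows that the exponent must depend on the ellipticity. We change a policy on a disc that is too small for the sampled process to notice, but to which the diffusion returns very often.

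\begin{proposition}[Upper bound for the exponent]
Let $d=2$ and $\Lambda>4$. If the estimate of Theorem \ref{T.error} holds with an exponent $\kappa$ for all models and policies satisfying {\rm(H1)(H2)}, then $\kappa\leq8/\Lambda$.
\end{proposition}

\begin{proof}
Put $\delta=1/\Lambda$ and $\eps=h^2$. Let $U$ be the set of symmetric matrices with $\delta I\leq u\leq2I$, and let $\Sigma(x,u)=2u$. With $\hat x=x/|x|$, define two deterministic policies by
\[
a^{(0)}=a^{(1)}=\hat x\hat x^T+\delta(I-\hat x\hat x^T)\ \text{ outside }B_\eps,\qquad a^{(0)}=I,\quad a^{(1)}=\operatorname{diag}(\tfrac32,\tfrac12)\ \text{ in }B_\eps.
\]
By Proposition \ref{P.ex}(i), their radial variations are bounded independently of $\eps$.

Let $\gamma_-<0$ and $\gamma\in(1,1+3\delta)$ be the roots of $\gamma(\gamma-1)+\delta(\gamma-4)=0$. Let $\psi(s)=s^2$ for $s\leq1$, and extend $\psi$ to a $C^1$ function by a linear combination of $s^\gamma$ and $s^{\gamma_-}$. In polar coordinates $(s,\phi)$, set $w=\eps^\gamma\psi(s/\eps)\cos2\phi$. Then $w\in C^{1,1}_{\rm loc}$ and, almost everywhere,
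\[
a^{(0)}:\nabla^2w=0,\qquad a^{(1)}:\nabla^2w=2\eps^{\gamma-2}\one_{B_\eps}.
\]
Take $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$, and the reward $r=\chi w-a^{(0)}:\nabla^2(\chi w)$. Its second term vanishes in $B_1$. Since $\gamma>1$, the reward is bounded and Lipschitz uniformly in small $\eps$.

Start at a point $x$ with $|x|=2\eps$, and let $X$ be the diffusion for $a^{(1)}$. It\^o's formula gives $V[a^{(0)}]=\chi w$ and
\[
V[a^{(1)}](x)-V[a^{(0)}](x)=2\eps^{\gamma-2}G,\qquad G=\E\int_0^\infty e^{-t}\one_{B_\eps}(X_t)\,dt.
\]
To bound $G$ from below, let $\zeta(y)=|y|^{1-\delta}$ outside $B_\eps$, extended to a $C^1$ function by a radial quadratic polynomial. Then $a^{(1)}:\nabla^2\zeta=2(1-\delta)\eps^{-1-\delta}\one_{B_\eps}$, so
\[
2(1-\delta)\eps^{-1-\delta}G=\E\int_0^\infty e^{-t}\zeta(X_t)\,dt-\zeta(x).
\]
By Lemma \ref{L.occ}, at least half of the discounted time is spent outside a disc of fixed radius. The right-hand side is therefore bounded below for small $\eps$. Hence, for some $c_1>0$,
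\[
V[a^{(1)}](x)-V[a^{(0)}](x)\geq c_1\eps^{\gamma-1+\delta}\geq c_1h^{8\delta}.
\]

The two sampled processes agree until the first sampling time at which they lie in $B_\eps$. At each sampling time, being in $B_\eps$ has probability at most $C\eps^2/h$. Summing with the discount gives
\[
|V_h[a^{(1)}](x)-V_h[a^{(0)}](x)|\leq C\eps^2/h^2=Ch^2.
\]
Since $8\delta<2$, for small $h$ one of the two policies has discretization error at least $c_1h^{8\delta}/4$.
\end{proof}

\end{document}
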